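# Multiply Robust Policy Learning Becomes a Coin Toss When the Instrumented Difference-in-Differences First Stage Changes Sign

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumented difference-in-differences (DiD) has recently been used to learn treatment policies under unmeasured confounding. Its first stage is a difference of two compliance rates. It can therefore change sign across covariate values even when the instrument is strong and monotone in each period. The optimal policy remains identified, and we ask what the standard estimators converge to. With correct parametric models, the Wald policy has regret $O_p(n^{-1/2}\log n)$. The multiply robust objective diverges at rate $n^{1/2}$. Over linear policies, we derive the limit law of its maximizer, under which each individual is treated with probability one half, whatever the treatment effect. If the model makes the first stage vanish on a hyperplane, the learned boundary lies within $O_p(n^{-1})$ of the fitted hyperplane, and a fair coin decides which side is treated. An inverse probability weighting estimator can then select the same boundary and treat the other side.

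## 1 Introduction

Individualized treatment policies are commonly learned by maximizing an estimated value over a restricted class (Kitagawa and Tetenov, 2018). Estimates based on efficient influence functions are usually preferred, because they are insensitive to errors in nuisance functions (Athey and Wager, 2021).

Instrumental variables (IVs) extend this approach to confounded data (Wang and Tchetgen Tchetgen, 2018; Cui and Tchetgen Tchetgen, 2021). The instrumented DiD design of Ye et al. (2023) also allows the instrument to affect the outcome directly. Zhao and Cui (2023) develop Wald, inverse probability weighting (IPW) and multiply robust (MR) policy learners for this design. Kundu et al. (2026) treat recurrent events, and Lin and Syrgkanis (2026) study policy improvement with poor instruments.

The learners of Zhao and Cui all divide by the conditional first stage. For an ordinary IV, a change of sign in this quantity requires defiers (see Słoczyński et al., 2026). In instrumented DiD, it requires only that compliance rise over time for some people and fall for others. Their data application gives a further reason to study this case. In their Table 1, the unit coefficient vectors labeled IPW2 and MR1 have inner product $-0.94$. Two estimators of one policy thus point in nearly opposite directions.

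The closest earlier results concern small propensity scores. Khan and Tamer (2010) show that these can rule out root-$n$ estimation. Ma and Wang (2020) and Heiler and Kazak (2021) obtain stable limits for IPW and doubly robust estimators, and Dorn (2025) shows when thresholding restores normal inference. In that setting the scores are integrable and the estimators are consistent. Moreover, Ma and Wang find that parametric estimation of the weights leaves their stable limit unchanged. None of these three properties holds for the MR estimator studied here. We know of no earlier limit theorem for a learned policy in this regime.

This article makes four contributions. First, we show that root-$n$ estimation of the nuisance functions inflates the MR objective to order $n^{1/2}$, while the Wald objective remains consistent. Second, when the first stage vanishes on a curved surface, we show that the MR policy converges to the unique best halfspace for a conditionally $1/2$-stable random measure on that surface. Third, when the model makes the surface flat, we show that the learned boundary is the surface itself. Fourth, we show that IPW and MR then return opposite policies with nonvanishing probability.

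Section 2 sets out the framework. Section 3 analyzes the objectives and Section 4 the policies. Section 5 gives an example, Section 6 considers cross-fitting, and Section 7 concludes. Proofs are in the Supplementary Material.

## 2 Statistical framework

We observe $n$ independent copies of $O=(X,T,Z,A,Y)$. Here $X\in\mathcal X\subset\mathbb R^p$ is a covariate vector, $Y$ is the outcome, and the period $T$, instrument $Z$ and treatment $A$ are binary. Let $\pi(t,z,x)=\Pr(T=t,Z=z\mid X=x)$. For $C\in\{A,Y\}$, let $\mu_C(t,z,x)=E[C\mid T=t,Z=z,X=x]$ and
$$\delta_C(x)=\mu_C(1,1,x)-\mu_C(0,1,x)-\mu_C(1,0,x)+\mu_C(0,0,x).$$
We call $\delta_A$ the first stage. Write $A_t(z)$ and $Y_t(a)$ for the potential treatments and outcomes. We adopt the identification assumptions of Zhao and Cui.

**Assumption 1 (Identification).**

1. $A=A_T(Z)$ and $Y=Y_T(A)$, and $\pi$ is bounded away from zero.
2. Given $(X,Z)$, $T$ is independent of the potential variables.
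3. $\tau(X)=E[Y_t(1)-Y_t(0)\mid X]$ does not depend on $t$.
4. $\delta_A(X)\ne0$ almost surely.
5. Given $X$, $Z$ is independent of $\{A_t(z),\,Y_t(1)-Y_t(0),\,Y_1(0)-Y_0(0):t,z=0,1\}$.
6. $\mathrm{Cov}\{A_t(1)-A_t(0),Y_t(1)-Y_t(0)\mid X\}=0$ for $t=0,1$.

These imply $\delta_Y=\tau\delta_A$ (Ye et al., 2023; Zhao and Cui, 2023, proof of Theorem 1). Apart from positivity, this identity is all we use.

For $\eta$ in the unit sphere $\mathbb S^p\subset\mathbb R^{p+1}$, put $\ell_\eta(x)=\eta^\top(1,x)$ and $d_\eta=I\{\ell_\eta>0\}$. An optimal linear policy maximizes $M(\eta)=E[\tau(X)d_\eta(X)]$. Let $s=(2Z-1)(2T-1)$, let $P_n$ be the sample average, and let hats denote fitted functions. The three objectives are
$$\hat M_{\rm Wald}(\eta)=P_n\Big[\frac{\hat\delta_Y}{\hat\delta_A}d_\eta\Big],\qquad \hat M_{\rm IPW}(\eta)=P_n\Big[\frac{sY}{\hat\pi\hat\delta_A}d_\eta\Big],\qquad \hat M_{\rm MR}(\eta)=P_n[\hat\Delta\, d_\eta],$$
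where
$$\hat\Delta=\frac{\hat\delta_Y}{\hat\delta_A}+\frac{s}{\hat\pi\hat\delta_A}\Big\{Y-\hat\mu_Y-\frac{\hat\delta_Y}{\hat\delta_A}(A-\hat\mu_A)\Big\}.$$
We write $\hat\eta_{\rm Wald}$, $\hat\eta_{\rm IPW}$ and $\hat\eta_{\rm MR}$ for arbitrary maximizers.

*Remark 1.* Zhao and Cui give two classification forms of each of the last two objectives. These differ from ours by terms free of $\eta$, since $(2A-1)I\{A=d\}=d+A-1$ and $I\{Z=d\}=(2Z-1)d+1-Z$.

## 3 A first stage that changes sign

Let $S=\{x\in\mathcal X:\delta_A(x)=0\}$, and let $S^\circ$ be the part of $S$ in the interior of $\mathcal X$.

**Assumption 2 (Sign change).** The set $\mathcal X$ is compact and convex, and $X$ has a positive continuous density $f$ on it. The set $S^\circ$ is nonempty and connected, $\nabla\delta_A\neq0$ on $S$, and $S\setminus S^\circ$ has zero surface measure.

For $p=1$, surface measure means counting measure. The nuisance functions are fitted with parametric models, whose parameters we collect in $\vartheta$.

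**Condition 1.** (i) $Y$ is bounded, the law of $O$ given $X=x$ is weakly continuous in $x$, and $0<\mu_A<1$ on $\mathcal X$. (ii) The models for $\mu_A,\mu_Y,\pi$ are correct at $\vartheta^*$ and real analytic in $(x,\vartheta)$ near $\mathcal X\times\{\vartheta^*\}$. (iii) $\tau$ is real analytic near $\mathcal X$.

**Condition 2.** The estimator $\hat\vartheta$ is a symmetric function of the sample, and may also depend on independent auxiliary data. In addition:

(i) $G_n=\sqrt n(\hat\vartheta-\vartheta^*)$ converges in distribution to a centered normal vector $G$.

(ii) For some bounded continuous $\psi$ and every fixed $k$, we have $R_{n,k}=o_p(1)$. Here $R_{n,k}$ is the largest change in $n\hat\vartheta-\sum_i\psi(O_i)$ that can be produced by replacing at most $k$ observations.

(iii) The Gaussian field
$$g(x)=G^\top\partial_\vartheta\{\delta_Y(x;\vartheta)-\tau(x)\delta_A(x;\vartheta)\}\big|_{\vartheta=\vartheta^*}$$
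has positive variance at some point of $S^\circ$.

Condition 2(ii) holds for least squares and logistic regression on the same sample (Section A). It holds with $\psi=0$ for an estimator from an independent sample. Condition 2(iii) holds when $G$ is nondegenerate and the outcome model has its own coefficient for $TZ$.

To describe the limit, define the finite measure
$$\nu(do)=\frac{f(x)}{\|\nabla\delta_A(x)\|}\,\mathrm{surf}_S(dx)\,P(dt,dz,da,dy\mid X=x).$$
For $B\subset S$, we write $\nu(B)$ for $\nu\{x\in B\}$. Let $N=\{(U_j,O_j)\}$ be a Poisson process with intensity $du\,\nu(do)$, $u\in\mathbb R$, independent of $G$ and numbered by increasing $|U_j|$. With $\zeta=s(A-\mu_A)/\pi$, put
$$c_j=-\frac{g(X_j)\zeta(O_j)}{U_j^2},\qquad \Lambda(B)=\sum_jc_jI\{X_j\in B\}.$$
Almost surely $\sum_j|c_j|<\infty$. Given $G$, $\Lambda$ is a $1/2$-stable random signed measure on $S$.

**Theorem 1.** *Under Assumptions 1–2 and Conditions 1–2, the following hold.*

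*(i) $\sup_\eta|\hat M_{\rm Wald}(\eta)-M(\eta)|=O_p(n^{-1/2}\log n)$. Hence $\max M-M(\hat\eta_{\rm Wald})=O_p(n^{-1/2}\log n)$.*

*(ii) List the observations as $O_{n1},O_{n2},\ldots$ by increasing $|\hat\delta_A|$. Put $c_{nj}=n^{-3/2}\hat\Delta(O_{nj})$, with $c_{nj}=0$ and $O_{nj}$ arbitrary for $j>n$. Then $\{(X_{nj})_j,(c_{nj})_j\}$ converges in distribution in $\mathcal X^{\mathbb N}\times\ell^1$ to $\{(X_j)_j,(c_j)_j\}$.*

Since $\hat M_{\rm MR}(\eta)=n^{1/2}\sum_jc_{nj}d_\eta(X_{nj})$, the MR objective diverges. The reason is that the true $\delta_Y$ and $\delta_A$ vanish together, whereas their estimates miss each other by order $n^{-1/2}$. The correction term then has a double pole, and the nearest observations are at distance of order $n^{-1}$ from it.

## 4 Asymptotic analysis of policy learning

Assumptions 1–2 and Conditions 1–2 are in force from now on. We consider two geometries.

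**Condition 3 (Curved case).** $p\ge2$, and $S^\circ$ contains no open piece of an affine subspace of dimension $\max(1,p-2)$.

**Condition 4 (Flat case).** For $\vartheta$ near $\vartheta^*$, we have $\delta_A(x;\vartheta)=\kappa(x;\vartheta)\ell_{\eta(\vartheta)}(x)$, where $\kappa>0$ and $\eta(\vartheta)\in\mathbb S^p$ are continuous. We write $\eta_S=\eta(\vartheta^*)$.

For $p=2$, Condition 3 says only that the curve is not straight. Condition 4 covers linear probability models. It also covers logistic models that are linear in $x$ within each cell and exclude an effect of $Z$ on $A$ in period $0$.

**Theorem 2.** *Under Condition 3, there is almost surely a unique $\eta_\infty$ to which all maximizing sequences of $\eta\mapsto\Lambda\{\ell_\eta>0\}$ converge, and $\hat\eta_{\rm MR}\to\eta_\infty$ in distribution. The law of $\eta_\infty$ has no atoms and equals that of $-\eta_\infty$.*

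The limit is determined by $\nu$, $\zeta$ and the estimation error $g$ on $S$. The value function $M$ plays no role in it.

**Theorem 3.** *Under Condition 4, for every $p\ge1$,*
$$\min\big\{\|\hat\eta_{\rm MR}-\eta(\hat\vartheta)\|,\ \|\hat\eta_{\rm MR}+\eta(\hat\vartheta)\|\big\}=O_p(n^{-1}).$$
*Moreover, $\hat\eta_{\rm MR}\to\varsigma\eta_S$ in distribution, where $\Pr(\varsigma=1)=\Pr(\varsigma=-1)=1/2$.*

The learned policy is thus asymptotically $I\{\delta_A>0\}$ or $I\{\delta_A<0\}$. It sorts people by how their compliance changed. Its boundary is $\sqrt n$-consistent for $S$, so it is stable across samples while being unrelated to who benefits.

The main work in the proof is to exclude boundaries that cross $S$. We show that the best such boundary can almost surely be improved by tilting it toward $S$.

**Corollary 1.** *Under Condition 3 or 4, $\Pr\{d_{\hat\eta_{\rm MR}}(x)=1\}\to1/2$ for almost every $x$. Hence $E[M(\hat\eta_{\rm MR})]\to E[\tau(X)]/2$, which is what assignment by a fair coin achieves.*

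*Remark 2.* The limit in Theorem 2 is affinely equivariant, which links the two cases. Contract $\Lambda$ toward a fixed hyperplane along a direction $e$. By Fubini's theorem, for almost every $e$ the boundary of $\eta_\infty$ is almost surely not parallel to $e$. Its image then converges to the fixed hyperplane as the surface is flattened.

**Theorem 4.** *Suppose that $\hat\vartheta$ is computed from an independent sample.*

*(i) $\sup_\eta|\hat M_{\rm IPW}(\eta)|=O_p(1)$. The same holds for the MR objective computed with the true nuisance functions.*

*(ii) If Condition 4 holds and $\nu\{y\ne0\}>0$, there is $c>0$ such that, for every $\epsilon>0$,*
$$\liminf_n\Pr\big(\|\hat\eta_{\rm IPW}-\eta_S\|<\epsilon,\ \|\hat\eta_{\rm MR}+\eta_S\|<\epsilon\big)\ge c.$$

By part (i), the divergence in Theorem 1 is caused by nuisance estimation, even though the score is Neyman orthogonal. Part (ii) produces the pattern described in the Introduction.

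## 5 An example

Let $X$ be uniform on $[-1,1]^2$, let $T$ and $Z$ be fair coins, and let $\varepsilon,\varepsilon_0,\varepsilon_1$ be uniform on $[0,1]$, all independent. Set
$$A_t(z)=I\{\varepsilon<1/4+z/2+tzX_1/8\},\qquad Y_t(a)=aX_2+\varepsilon+\varepsilon_t.$$
There are no defiers, and the compliance rate is at least $3/8$ at every $x$ in both periods. Here $\delta_A(x)=x_1/8$ and $\tau(x)=x_2$.

Within each $(t,z)$ cell, fit a linear model for $A$ and a quadratic model for $Y$ by least squares. Estimate $\pi$ by cell frequencies. Assumptions 1–2 and Conditions 1, 2 and 4 hold. The Wald policy converges to the optimal policy $I\{x_2>0\}$. The MR policy converges in distribution to $I\{\varsigma x_1>0\}$, so its proportion of correct decisions tends to one half.

If trend relevance is read as an almost sure statement, this example meets the hypotheses of Theorem 5 of Zhao and Cui (2023). That theorem asserts convergence to the optimal policy at rate $n^{-1/3}$. Its proof treats the score as bounded, so it should be read as requiring $\inf_x|\delta_A(x)|>0$.

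## 6 Extension to cross-fitting

Give each observation an independent fold label $F$, uniform on $\{1,\dots,K\}$, and regard $F$ as part of $O$. Stack the $K$ out-of-fold parametric fits in $\hat\vartheta$. For smooth estimating equations, the stacked estimator again satisfies Condition 2(ii).

The proofs of Theorems 1 and 2 then apply with $g(X)$ replaced by $g_F(X)$, the limiting error of the fit used for that observation. So cross-fitting does not remove the coin toss in the curved case. Theorem 3 does not transfer in this way, because its proof uses a single fitted hyperplane.

## 7 Discussion

A sign change in the first stage reverses the usual ranking of the estimators. Under correct models, the plug-in policy is nearly root-$n$ in regret, and adding the influence function correction destroys it. It is therefore worth checking whether $\hat\delta_A$ takes both signs in the sample, and whether the learned policy tracks that sign.

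Modeling the ratio $\delta_Y/\delta_A$ directly, as Wang and Tchetgen Tchetgen (2018) do for an ordinary IV, removes the double pole. The simple pole remains.

Our results do not cover nonparametric nuisance estimators, or IPW without sample splitting. They also omit surfaces that satisfy neither Condition 3 nor Condition 4, such as a flat $S$ in a model that allows curvature. We have not reanalyzed the survey data of Zhao and Cui, so Theorem 4 offers only a possible explanation of their table.

# SUPPLEMENTARY MATERIAL

Constants $c,C$ may change from line to line. We use two standard results.

- **Maximal inequality** (van der Vaart and Wellner, 1996, Theorem 2.14.1, applied to halfspaces). For $\phi\in L_2(P)$, we have $E\sup_\eta|(P_n-P)(\phi d_\eta)|\le C_p\,n^{-1/2}\|\phi\|_{L_2(P)}$.
- **Mecke's formula** (Last and Penrose, 2017, Theorem 4.1). For a Poisson process $N$ with diffuse intensity $\mu$ and $\phi\ge0$, we have $E\sum_{y\in N}\phi(y,N\setminus\{y\})=\int E\phi(y,N)\,\mu(dy)$.

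Deriving a stable limit from the largest terms of a sum follows LePage et al. (1981).

## A Proof of Theorem 1

We first verify the claim about Condition 2(ii). Let $\hat\vartheta$ be the root near $\vartheta^*$ of $P_n\Psi(O;\vartheta)=0$, where $E\Psi(O;\vartheta^*)=0$. Suppose that $\Psi$ and $\partial_\vartheta\Psi$ are continuous and that $J=E\partial_\vartheta\Psi(O;\vartheta^*)$ is nonsingular. The sample space is compact, so replacing $k$ observations changes the equation and its derivative uniformly by $O(1/n)$. A first-order expansion gives Condition 2(ii) with $\psi=-J^{-1}\Psi(\cdot\,;\vartheta^*)$.

Put $U_{n,i}=n\hat\delta_A(X_i)$. Each observation moves the fitted surface by order $1/n$, which is the scale under study. The next lemma shows that this feedback does not affect the limit.

**Lemma 1.** *The pair $(G_n,\{(U_{n,i},O_i)\}_{i\le n})$ converges in distribution to $(G,N)$, with the vague topology on point measures. There are events $\mathcal E_n$ with $\Pr(\mathcal E_n)\to1$ such that*
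$$E\big[I_{\mathcal E_n}\#\{i:|U_{n,i}|\le r\}\big]\le Cr\qquad(r\ge1).\tag{1}$$

*Proof.* Cover $S$ by finitely many charts in which $\delta_A(\cdot\,;\vartheta)$ is a coordinate. For $\vartheta$ near $\vartheta^*$, a change of variables gives
$$\Pr\{|\delta_A(X;\vartheta)|\le a\}\le Ca\qquad(a>0).\tag{2}$$
For any $\vartheta_n\to\vartheta^*$, it also gives the vague convergence
$$n\Pr\{(n\delta_A(X;\vartheta_n),O)\in\cdot\,\}\to du\,\nu(do).\tag{3}$$

Let $\mathcal E(k,\epsilon)=\{R_{n,k}\le\epsilon,\ \|\hat\vartheta-\vartheta^*\|\le\epsilon\}$. Choose $k_n\to\infty$ and $\epsilon_n\to0$ so slowly that $n\epsilon_n\to\infty$ and $\Pr\{\mathcal E(2k_n,\epsilon_n)\}\to1$. Set $\mathcal E_n=\mathcal E(k_n,2\epsilon_n)$.

Fix $k$, replace $O_1,\dots,O_k$ by independent copies, and mark quantities from the new sample with a prime. The triangle inequality gives $R_{n,j}\le2R'_{n,j+k}$ and $R'_{n,j}\le2R_{n,j+k}$. Hence, for large $n$,
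$$\mathcal E'(2k_n,\epsilon_n)\subset\mathcal E_n\subset\mathcal E'(k,4\epsilon_n).\tag{4}$$
The two outer events are independent of $O_1,\dots,O_k$, and their probabilities tend to one. Uniformly on the larger one, $G_n=G_n'+o(1)$ and, for $i\le k$,
$$U_{n,i}=n\delta_A(X_i;\hat\vartheta')+b_i+o(1),\qquad b_i=\partial_\vartheta\delta_A(X_i;\vartheta^*)^\top\sum_{l\le k}\{\psi(O_l)-\psi(O_l')\}.$$
Taking $k=1$ and using (2) proves (1).

Let $\varphi\ge0$ be a continuous, compactly supported function of $k$ points $(u_i,o_i)$, and condition on the primed sample and any auxiliary data. By (2) and (3), uniformly on the larger event in (4), $n^k$ times the conditional mean of $\varphi\{(U_{n,i},O_i)_{i\le k}\}$ is
$$\int\varphi\{(u_i+b_i,o_i)_{i\le k}\}\prod_{i\le k}du_i\,\nu(do_i)+o(1).$$
The shifts $b_i$ do not involve $u_1,\dots,u_k$, so they drop out by translation invariance. By (4) and exchangeability, for positive bounded Lipschitz $\chi$,
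$$E\Big[I_{\mathcal E_n}\chi(G_n)\sum_{i_1,\dots,i_k\ \rm distinct}\varphi\{(U_{n,i_l},O_{i_l})_{l\le k}\}\Big]\to E\chi(G)\int\varphi\,(du\,d\nu)^{\otimes k}.$$
Thus, under the law reweighted by $I_{\mathcal E_n}\chi(G_n)$, all factorial moment measures converge to those of $N$. The method of moments gives convergence to $N$ under each such law. This is joint convergence with an independent limit. ∎

**PART 1.** On $\mathcal E_n$ we have $|U_{n,i}|\le Cn$. Summing (1) over dyadic ranges, and using weak convergence for $|U_{n,i}|\le1$, gives
$$\sum_i|U_{n,i}|^{-1}=O_p(\log n),\qquad E\Big[I_{\mathcal E_n}\sum_{|U_{n,i}|>r}U_{n,i}^{-2}\Big]\le C/r\quad(r\ge1).\tag{5}$$
Put $g_n=\sqrt n(\hat\delta_Y-\tau\hat\delta_A)$. Since $\delta_Y=\tau\delta_A$, this function is uniformly within $o_p(1)$ of $g$ with $G_n$ in place of $G$. Now
$$\hat M_{\rm Wald}(\eta)=P_n(\tau d_\eta)+n^{-1/2}\sum_ig_n(X_i)d_\eta(X_i)/U_{n,i}.$$
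Part (i) follows from (5) and the maximal inequality.

**PART 2.** Substitute $\hat\delta_Y/\hat\delta_A=\tau+n^{1/2}g_n/U_{n,i}$ in $\hat\Delta$. With $\hat\zeta=s(A-\hat\mu_A)/\hat\pi$, uniformly in $i$,
$$\Big|n^{-3/2}\hat\Delta(O_i)+\frac{g_n(X_i)\hat\zeta(O_i)}{U_{n,i}^2}\Big|\le O_p(1)\big(n^{-3/2}+n^{-1/2}|U_{n,i}|^{-1}\big).$$
By (5), the right side sums to $o_p(1)$. Lemma 1 gives joint convergence of any fixed number of leading terms, and (5) controls the tail in $\ell^1$. This proves (ii). ∎

The convergence holds jointly with that in Lemma 1. By Skorokhod's representation, we take all of it to be almost sure in what follows.

## B Two lemmas on halfspaces

Let $y_j\in\mathbb R^q$, $q\geq1$, be points of which any $q+1$ are affinely independent, and let $(c_j)\in\ell^1$. For the measure $\Gamma$ with mass $c_j$ at $y_j$, and for $\eta\in\mathbb S^q$, write
$$\Gamma(\eta)=\Gamma\{\ell_\eta>0\},\qquad\bar\Gamma(\eta)=\Gamma(\eta)+\sum_{j:\,\ell_\eta(y_j)=0}(c_j)_+ .$$

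**Lemma 2.** *The function $\bar\Gamma$ attains its maximum, which equals $\sup_\eta\Gamma(\eta)$. Let $\Gamma_n$ have points $y_{nj}\to y_j$ and masses converging to $(c_j)$ in $\ell^1$. If $\Gamma_n(\eta_n)\ge\sup\Gamma_n-o(1)$, then every cluster point of $\eta_n$ maximizes $\bar\Gamma$. Negating all masses negates the maximizers.*

*Proof.* If $\eta_n\to\eta$, points off the limiting hyperplane are eventually on their limiting side. Hence $\limsup\Gamma_n(\eta_n)\le\bar\Gamma(\eta)$.

Conversely, the points on a hyperplane are affinely independent. An arbitrarily small perturbation therefore puts them on any prescribed sides, and it can be chosen so that the new hyperplane contains no $y_j$. So $\bar\Gamma(\eta)$ is a limit of values $\Gamma(\eta')$ for which $\Gamma_n(\eta')\to\Gamma(\eta')$.

These two facts give the first two claims. The last follows from $\overline{(-\Gamma)}(-\eta)=\bar\Gamma(\eta)-\sum_jc_j$. ∎

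From here on we condition on $G$, except in symmetry arguments and in Section E. Almost surely, $g$ is analytic and not identically zero on the connected manifold $S^\circ$. Hence $g\ne0$ $\nu$-almost everywhere.

In the curved case we regard $\Lambda$ as a measure on $\mathbb R^p$. In the flat case with $p\ge2$, we regard it as a measure on the hyperplane spanned by $S$, identified with $\mathbb R^{p-1}$. In both cases $\nu$ charges no hyperplane of the ambient space; in the curved case this follows from analyticity of $\delta_A$. So Lemma 2 applies to $\Lambda$.

**Lemma 3.** *In either case, each of the following holds almost surely.*

*(a) Fix a measurable $\omega:S\to\{-1,1\}$ and decreasing sets $B_k$ with $0<\nu(B_k)\to0$. Then $\int_{B_k}\omega\,d\Lambda>0$ for infinitely many $k$.*

*(b) Fix a nonconstant affine $\ell$. If $\nu\{\ell>0\}>0$, then $\Lambda\{\ell>a\}>\Lambda\{\ell>0\}$ for some $a>0$. If $\nu\{\ell<0\}>0$, the same holds for some $a<0$. In particular, any fixed $\eta$ fails to maximize $\bar\Lambda$.*

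*(c) Any two maximizers $\eta,\eta'$ of $\bar\Lambda$ satisfy $\ell_\eta\ell_{\eta'}\ge0$ on $S^\circ$.*

*Proof.* (a) Put $\sigma_\pm=\int_B(-\omega g\zeta)_\pm^{1/2}d\nu$. The expected numbers of terms of $\int_B\omega\,d\Lambda$ above $a>0$ and below $-a$ are $2\sigma_\pm a^{-1/2}$. Hence
$$\int_B\omega\,d\Lambda\overset d=\sigma_+^2L_+-\sigma_-^2L_-,$$
where $L_\pm$ are independent copies of a fixed positive $1/2$-stable variable. Since $0<\mu_A<1$, both $\sigma_\pm$ are comparable to $\int_B|g|^{1/2}d\nu$. So when $\nu(B)>0$, the integral has a continuous law and is positive with probability at least some $c>0$ that does not depend on $B$.

By Fatou's lemma, the event in (a) has probability at least $c$. It is a tail event of the independent restrictions of $\Lambda$ to the sets $B_k\setminus B_{k+1}$, so it has probability one.

(b) Let $a_0=\inf\{a:\nu\{0<\ell\le a\}>0\}$. Apply (a) with $B_k=\{0<\ell\le a_0+1/k\}$ and $\omega=-1$. The second statement is symmetric. A constant policy agrees on $S$ with one defined by a nonconstant $\ell$, so the last statement covers it too.

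(c) Otherwise, after possibly exchanging $\eta$ and $\eta'$, there is a ball $B$ from a countable base that meets $S^\circ$ and on which $\ell_\eta>0>\ell_{\eta'}$. Let $\Lambda'$ be the restriction of $\Lambda$ to $B^c$. Then
$$\Lambda(B)=\sup_{\eta:\ \ell_\eta<0\text{ on }B}\bar\Lambda'(\eta)-\sup_{\eta:\ \ell_\eta>0\text{ on }B}\bar\Lambda'(\eta).$$
The two sides are independent and the left side has a continuous law, so this has probability zero. ∎

Part (c) adapts a familiar way of excluding ties; compare Kim and Pollard (1990, Lemma 2.6).

## C Proof of Theorem 2

**PART 1.** We show that no maximizer of $\bar\Lambda$ has its hyperplane tangent to $S$ at an atom. By Mecke's formula, it suffices to add a fixed atom at $x\in S^\circ$ to $\Lambda$ and to consider a fixed $\ell$ whose zero set is tangent there. Almost surely no other atom lies on this hyperplane.

If the added mass is positive, Lemma 3(b) with $a<0$ gives a strict improvement, unless $\nu\{\ell<0\}=0$. If it is nonpositive, Lemma 3(b) with $a>0$ does so, unless $\nu\{\ell>0\}=0$. In the two exceptional cases the value is that of a constant policy, which is almost surely not maximal.

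It follows that every maximizing $\ell_\eta$ takes both signs on $S^\circ$. Otherwise all its zeros on $S^\circ$ would be tangencies and would carry no atom, so its value would be that of a constant policy.

**PART 2.** Suppose that $\eta\ne\eta'$ are maximizers. By Lemma 3(c), they are linearly independent. Any strict convex combination $\ell$ of $\ell_\eta$ and $\ell_{\eta'}$ takes both signs on $S^\circ$. On the closure of $S^\circ$, it vanishes only in $D=\{\ell_\eta=\ell_{\eta'}=0\}$. So the $(p-2)$-dimensional affine subspace $D$ disconnects $S^\circ$.

If $p\ge3$, Condition 3 and analyticity show that $D\cap S^\circ$ has zero $(p-2)$-dimensional Hausdorff measure. A closed set of this kind cannot disconnect a connected $(p-1)$-manifold, so we have a contradiction.

If $p=2$, then $D=\{x_0\}$, and $S^\circ$ is an arc with $\ell>0$ on one side of $x_0$. Orient the arc toward that side and put
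$$\Upsilon(x)=\Lambda(\text{open subarc beyond }x)+\Lambda(\{x\})_+.$$
Zeros of $\ell_\eta$ on $S^\circ$ other than $x_0$ are tangencies, so PART 1 gives $\Upsilon(x_0)=\max\bar\Lambda$. Choose $\ell$ transversal to the arc. Small translates of its line meet the arc exactly once, so $x_0$ is a local maximizer of $\Upsilon$.

Let $J$ range over a countable base of subarcs. For each orientation, the argument of Lemma 3(c) shows that $\Upsilon$ has at most one maximizer $x_J$ on $J$. This point is determined by $\Lambda|_J$. We have $x_0=x_J$ for all short enough $J\ni x_0$.

Now rotate the line about $x_0$. The angles that leave the partition of the arc unchanged up to $\nu$-null sets form a closed interval of length in $(0,\pi)$. At least one of its two end lines is not the tangent at $x_0$. Let $B_k$ be the set of points of $S^\circ\setminus\{x_0\}$ that have changed sides after turning an angle $1/k$ past that end line.

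For large $k$, the sets $B_k$ decrease and $0<\nu(B_k)\to0$. They also avoid $J$ if $J$ is short enough. Given $\Lambda|_J$, the sets built in this way from $x_J$ are fixed, and $\Lambda|_{J^c}$ has its original law. By Lemma 3(a), one of these rotations strictly increases $\bar\Lambda$. As there are countably many $J$, this is again a contradiction.

**PART 3.** The maximizer $\eta_\infty$ is therefore unique, and Lemma 2 with Theorem 1(ii) gives the stated convergence. Its law has no atoms by Lemma 3(b). Replacing $G$ by $-G$ preserves the law of $(G,N)$ and negates every $c_j$. By Lemma 2, it negates $\eta_\infty$. ∎

## D Proof of Theorem 3 and Corollary 1

Put $q=p-1$. Let $w\in\mathbb R^q$ be the orthogonal projection of $x$ on the hyperplane containing $S$, and let $v=n\ell_{\eta(\hat\vartheta)}(x)$. For large $n$, the map $x\mapsto(v,w)$ is an affine bijection, so it preserves the policy class.

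In these coordinates $X_{nj}$ converges to $(V_j,W_j)$, where $V_j=U_j/\kappa(X_j;\vartheta^*)$ and $W_j=w(X_j)$. We can write $c_j=m_j/V_j^2$ with $m=-g\zeta/\kappa^2$. Given $G$, the triples $(V_j,W_j,m_j)$ form a Poisson process with intensity $dv\,\rho(dw,dm)$, which has the following properties.

- The marks are bounded. After rescaling all masses, we take $|m|\le1$.
- The $w$-marginal of $\rho$ has a bounded density on $S$.
- The mark $m$ has mean zero given $w$, because $E[\zeta\mid X]=0$. Hence $m_+\rho$ and $m_-\rho$ have the same $w$-marginal. Its density $h$ is continuous on $S^\circ$ and positive where $g\ne0$.

Let $\Gamma$ put mass $c_j$ at $(V_j,W_j)$. Its projection on $w$ is $\Lambda$.

**Lemma 4.** *Almost surely $\sup\Gamma>\sup\Lambda$. The suprema are over halfspaces of $\mathbb R^{1+q}$ and $\mathbb R^q$ respectively, including the empty set and the whole space.*

*Proof.* If $q=0$, then $\sup\Lambda=\max(0,\sum_jc_j)$. The variable $\Gamma\{v>r\}$ has mean zero, variance of order $r^{-3}$ and terms bounded by $r^{-2}$. It is therefore asymptotically normal after scaling. By Fatou's lemma and the zero–one law, it takes each sign for infinitely many integers $r$. So some $\{v>r\}$ has mass above $0$, and some $\{v<r\}$ has mass above $\sum_jc_j$.

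Now let $q\ge1$. We use the fact that the best halfspace for $\Lambda$ does not depend on the signs of the $V_j$.

**PART 1. Localization.** The nonzero analytic function $g$ vanishes identically on at most countably many hyperplane sections of $S^\circ$. By Lemma 3(b), none of these gives a maximizer of $\bar\Lambda$, and no constant policy does. By Lemma 3(c), the maximizing affine function $\ell^*$ is then unique. Its hyperplane contains a point of $S^\circ$ where $h>0$.

Take a closed ball in $S^\circ$, with rational center and radius, on which $h>0$. Let $\mathcal V$ be the open set of functions $\ell_\eta$, $\eta\in\mathbb S^q$, whose hyperplanes meet the concentric open ball of half the radius. There are countably many such balls, so it suffices to argue on the event $\{\ell^*\in\mathcal V\}$. Uniformly over $\ell\in\mathcal V$, for some $c_0>0$,
$$\rho\{|\ell|\le a\}\le Ca\quad(a>0),\qquad\int_{|\ell|<a}h\ge c_0a\quad(0<a\le1).\tag{6}$$

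**PART 2. Discretization.** Put $R=16^k$. Fix a net $\mathcal N_k$ of $\mathbb S^q$ with mesh $R^{-(q+1)^2}$ and at most $e^{Ck}$ elements. We claim that almost surely there are $\ell_k\in\mathcal N_k$, depending only on $(|V_j|,W_j,m_j)_j$, such that
$$\Lambda\{\ell_k>0\}\ge\sup\Lambda-O(16^{-k}),\qquad\ell_k\to\ell^*.\tag{7}$$

The absolute determinant of $q+1$ vectors $(1,w_j)$ is a product of $q$ distances, each from a point to the affine span of its predecessors. Among the points with $|V_j|\le R$, the expected number of tuples with absolute determinant below $R^{-q(q+2)}$ is thus at most $CR^{q+1}R^{-(q+2)}$. By the Borel–Cantelli lemma, there are eventually none.

Label these points $e_j=\pm1$ by the sign of $\ell^*(W_j)$, using the sign of $c_j$ when $\ell^*(W_j)=0$. The perturbation in Lemma 2 shows that the polyhedron $\{\eta\in\mathbb R^{q+1}:e_j\ell_\eta(W_j)\ge1\text{ for all these }j\}$ is nonempty. By Cramer's rule, it has a vertex of norm at most $CR^{q(q+2)}$.

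For large $k$, the net point $\ell_k$ nearest to the normalized vertex therefore reproduces the labels. Its loss is at most $\sum_{|V_j|>R}|c_j|=O(1/R)$. Lemma 2 and uniqueness give $\ell_k\to\ell^*$, which proves (7).

**PART 3. Every net point has a good tilt.** Fix an integer $r\ge1$, an affine function $\lambda$ with $\sup_S|\lambda|\le r/2$, and $\ell\in\mathcal V$. For $k<i\le2k$, consider replacing $\ell(w)$ by
$$\ell(w)+2^{-i}\{v-\lambda(w)\}.\tag{8}$$
Up to a null set, a point with $|v|>r$ changes sides exactly when $v\ell(w)<0$ and it lies in the wedge
$$\mathcal W_i=\big\{|v|>r,\ |\ell(w)|<2^{-i}\big(|v|+\lambda(w)\operatorname{sgn}\ell(w)\big)\big\}.$$
The resulting gain is $\tilde m/v^2$, where $\tilde m=-m\operatorname{sgn}\ell(w)$. The wedges decrease in $i$ and do not involve the sign of $v$. The bound on $|\ell(w)|$ lies between $2^{-i}|v|/2$ and $3\cdot2^{-i}|v|/2$.

Let $L\ge1$ be a constant to be chosen, and put $H_i=(L2^i)^{1/2}$. Take $k$ so large that $H_k>r$ and $2^{-k}H_k\le1$. Call a point of $\mathcal W_i$ *low* if $|v|\le H_i$, and let $K_i$ count the low points. Let $\Phi_i$ be the sum over the process of
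$$\phi_i=I_{\mathcal W_i}\big[\tilde m_+I\{H_{i-1}<|v|\le H_i\}+\tilde m\,(H_i/v)^2I\{|v|>H_i\}\big].$$
The constants below do not depend on $L,r,\lambda,\ell$ or $k$. Integrals are with respect to $dv\,d\rho$, and $\mathcal I$ is any subset of $\{k+1,\dots,2k\}$.

We first bound $\Phi_i$. The second term of $\phi_i$ integrates to zero, so (6) gives
$$\int\phi_i\ge c_02^{-i}(H_i^2-H_{i-1}^2)/2=c_0L/4.$$
Also $|\phi_i|\le\bar\phi_i:=I_{\mathcal W_i}(H_i/v)^2I\{|v|>H_{i-1}\}\le2$, and (6) gives $\int\bar\phi_i^2\le CL$.

At any point, the nonzero values of $\bar\phi_i$ are distinct terms of a geometric sequence with ratio $2$. So $\phi=\sum_{i\in\mathcal I}\phi_i$ satisfies $|\phi|\le2\max_{i\in\mathcal I}\bar\phi_i\le4$ and $\int\phi^2\le CL|\mathcal I|$. For $0<a\le1/4$, the Poisson exponential formula gives
$$E\exp\Big(-a\sum_{i\in\mathcal I}\Phi_i\Big)\le\exp\Big(-a\int\phi+a^2\int\phi^2\Big).$$
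Markov's inequality with a small constant $a$ yields
$$\Pr(\Phi_i\le c_0L/8\text{ for all }i\in\mathcal I)\le e^{-cL|\mathcal I|}.\tag{9}$$

We next bound $K_i$. Let $\chi$ count the indices $i\in\mathcal I$ for which a given point is a low point of $\mathcal W_i$. If $\chi\ge l+1$ and $i$ is the smallest such index, the point lies in $\mathcal W_{i+l}\cap\{|v|\le H_i\}$. By (6), this set has measure at most $CL2^{-l}$. Since $e^{1/2}<2$, we get $\int(e^{\chi/2}-1)\le CL|\mathcal I|$. For a large enough constant $C_1$, the exponential formula then gives
$$\Pr(K_i>C_1L\text{ for all }i\in\mathcal I)\le e^{-L|\mathcal I|}.\tag{10}$$

Call $i$ *good* if $\Phi_i>c_0L/8$ and $K_i\le C_1L$. If no index is good, the event in (9) or the event in (10) occurs for some $\mathcal I$ with $|\mathcal I|\ge k/2$. This has probability at most $2^{k+1}e^{-cLk/2}$.

Choose $L$, independently of $r$ and $\lambda$, so that this bound times $|\mathcal N_k|$ is summable in $k$. Then almost surely, for all large $k$, every $\ell\in\mathcal N_k\cap\mathcal V$ has a good index.

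**PART 4. Revealing the signs.** Let $\mathcal G_r$ be generated by all $(|V_j|,W_j,m_j)$ and by the signs of those $V_j$ with $|V_j|\le r$. Given $\mathcal G_r$, the remaining signs are independent fair coins.

At most $q$ points have $\ell^*(W_j)=0$, and they are affinely independent. Let $\lambda$ be the affine function of least coefficient norm with $\lambda(W_j)=V_j$ at these points. For all large $r$, these points have $|V_j|\le r$ and $\sup_S|\lambda|\le r/2$. For each $r$ this is a $\mathcal G_r$-measurable event, and we work on it.

The function $\lambda$ is then one of finitely many determined by the points with $|V_j|\le r$. Those points are independent of the rest of the process, so PART 3 applies to $\lambda$.

Choose a large $k$ and a good index $i$ for $\ell_k$, both $\mathcal G_r$-measurably, and apply the tilt (8) to $\ell_k$. No point with $|V_j|\le r$ changes sides. Indeed, the tilt vanishes at the points with $\ell^*(W_j)=0$, and at the finitely many others $\ell_k(W_j)\to\ell^*(W_j)\ne0$.

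Given $\mathcal G_r$, the points of $\mathcal W_i$ change sides independently with probability $1/2$. With probability at least $2^{-C_1L}$, no low point with negative gain changes sides. The total gain from the other points of $\mathcal W_i$ is independent of this event and is symmetric about its conditional mean. That mean is at least
$$\Phi_i/(2H_i^2)\ge c_0\,4^{-k}/16,$$
which exceeds the loss $O(16^{-k})$ in (7) when $k$ is large. Therefore, on $\{\ell^*\in\mathcal V\}$,
$$\Pr(\sup\Gamma>\sup\Lambda\mid\mathcal G_r)\ge2^{-C_1L-1}\quad\text{for all large }r.$$
By Lévy's zero–one law, the left side converges to the indicator of $\{\sup\Gamma>\sup\Lambda\}$. That indicator must equal one. ∎

**Proof of Theorem 3.** Write halfspaces as $\{\sigma v+a+b^\top w>0\}$, with $(\sigma,a,b)$ of unit norm. If $\sigma=0$, then $\bar\Gamma=\bar\Lambda(a,b)\le\sup\Lambda$. By Lemma 4, every maximizer of $\bar\Gamma$ therefore has $\sigma\ne0$.

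Suppose that two maximizers had opposite signs of $\sigma$. For a large integer $r$, the set $B=(r,\infty)\times S$ would lie inside one halfspace and outside the other. The variable $\Gamma(B)$ is infinitely divisible with infinite Lévy measure, so its law is continuous. The argument of Lemma 3(c) shows that this tie has probability zero. All maximizers thus share one sign $\varsigma$.

Let $(\sigma_n,a_n,b_n)$ represent $\hat\eta_{\rm MR}$. By Lemma 2 and compactness, $\liminf\varsigma\sigma_n>0$. In the original coordinates, the learned affine function is a positive multiple of
$$n\sigma_n\ell_{\eta(\hat\vartheta)}(x)+a_n+b_n^\top w(x).$$
Hence $\hat\eta_{\rm MR}=\varsigma\eta(\hat\vartheta)+O(1/n)$.

Finally, replacing $G$ by $-G$ negates $\varsigma$ and leaves $N$ unchanged. So $\varsigma$ is a fair sign independent of $N$. ∎

**Proof of Corollary 1.** In both cases the limit law of $\hat\eta_{\rm MR}$ is symmetric. By Fubini's theorem, almost every $x$ lies on the limiting boundary with probability zero. The continuous mapping theorem gives the first claim, and dominated convergence gives the second. ∎

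## E Proof of Theorem 4

**PART 1.** Condition on $\hat\vartheta$, and restrict to $\|G_n\|\le\log n$, an event of probability tending to one. Put $\hat\xi=sY/\hat\pi$, so that observation $i$ contributes $\hat\xi_id_\eta(X_i)/U_{n,i}$ to the IPW objective. Uniformly in $x$,
$$E[\hat\xi\mid X=x]=\tau(x)\hat\delta_A(x)+O(n^{-1/2}\log n).$$
Let $\phi=(\hat\xi/\hat\delta_A)I\{|\hat\delta_A|>1/n\}$. By (2), we have $E|E[\phi\mid X]|\le C$ and $E\phi^2\le Cn$.

Given also the observations with $|U_{n,i}|\le1$, the others are independent draws conditioned on an event of probability tending to one. The maximal inequality therefore shows that $Q_n=\sup_\eta|P_n(\phi d_\eta)|$ has conditional mean at most a constant $C_2$. The observations with $|U_{n,i}|\le1$ contribute $O_p(1)$ by Lemma 1. This proves (i) for IPW.

With the true nuisance functions, the MR score is $\xi'/\delta_A$ for a bounded $\xi'$ with $E[\xi'\mid X]=\tau\delta_A$. The same argument applies.

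**PART 2.** Put $\xi=sY/\pi$. On $S$ we have $E[\xi\mid X]=\delta_Y=0$. Since $\nu\{y\ne0\}>0$, the continuous function $E[\xi_+\mid X=x]$ is positive on an open part of $S^\circ$. So the following event $\mathcal A$ for $N$ has positive probability:

- Exactly $p+1$ points have $|U_j|\le1$, and each of them has $\xi_j/|U_j|>8C_2$.
- Exactly $p$ of them have $U_j>0$.
- The projection $W_j$ of the remaining point lies in the relative interior of the simplex spanned by the projections of those $p$.

Let $\mathcal A_n$ be the corresponding event for the sample. Then $I_{\mathcal A_n}\to I_{\mathcal A}$ almost surely.

On $\mathcal A_n\cap\{Q_n\le4C_2\}$, the IPW maximizer treats exactly those of the $p+1$ observations that have $U_{n,i}>0$. This is because $\eta(\hat\vartheta)$ does so, and any other assignment loses more than $8C_2$ on them.

Let $(\sigma,a,b)$ be a cluster point of unit vectors that make this assignment in the coordinates of Section D. Its affine function is nonnegative at the $p$ upper points and nonpositive at the lower one. Comparing the lower point with the convex combination of upper points directly above it gives $\sigma\ge0$. If $\sigma=0$, then $a+b^\top w$ vanishes at every vertex of the simplex, which contradicts the unit norm. So $\sigma>0$, and these policies converge to $\eta_S$ in the original coordinates.

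Since $\varsigma$ is independent of $N$, we have $\Pr(\mathcal A,\ \varsigma=-1)=\Pr(\mathcal A)/2$. By PART 1 and Markov's inequality, $\limsup_n\Pr(\mathcal A_n,\ Q_n>4C_2)\le\Pr(\mathcal A)/4$. Part (ii) follows with $c=\Pr(\mathcal A)/4$. ∎
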